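# Inference of Concise DTDs from Sparse and Noisy Random Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Almost all content models in practical DTDs are single occurrence regular expressions (SOREs). Existing guarantees for inferring a SORE exactly apply once every pair of names that can be adjacent has been observed. We show that, for randomly generated data, it suffices to observe every single name logarithmically often.

We assume that strings are generated from a SORE in normal form by independent random choices. A parameter κ bounds the bias of optional parts and the amount of repetition. For fair coins and loops nested at most h ≥ 1 deep, κ = 2^h. If each of the n names occurs with probability at least p, our polynomial time algorithm recovers the exact language from κ^{O(1)}(log n)/p positive examples. It also tolerates arbitrary noise of total probability p/κ^{O(1)}. For fixed κ, both bounds are optimal in the worst case up to constant factors. Collecting all adjacent pairs can take quadratically or even exponentially more data.

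## 1. INTRODUCTION

### 1.1 Motivation

Inferring a DTD amounts to inferring, for each element name, a regular expression for the strings of its children. Bex, Neven, Schwentick and Tuyls [3] identified SOREs, in which no name is repeated, as a target class covering nearly all practical cases. Their algorithm iDTD collects the *2-grams* of the sample, that is, its pairs of adjacent names. It stores them in an automaton and rewrites that automaton into a SORE.

This method needs much data. For $(a_1+\dots+a_n)^*$, iDTD needs almost all $n^2$ 2-grams [3, Section 7]. For small samples, its authors therefore retreat to the subclass of chain expressions (CHAREs) and to a second algorithm, CRX. Their proposed remedy for noise, discarding rare 2-grams, meets the same difficulty, since a correct 2-gram can be much rarer than either of its names.

Is the richness of SOREs really the obstacle? No learner can succeed before it has seen every name. We show that, under a natural generative model, hardly more data is needed.

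### 1.2 Problem setting

We generate a string by running the target expression. Every disjunction picks an alternative, every optional part is taken or skipped, and every loop picks a number of iterations. These choices are independent, and their probabilities are unknown to the learner. The alternatives of a disjunction may have arbitrarily different probabilities. The learner sees only the resulting strings, some of which are replaced by noise. It must return a SORE for exactly the target language.

Two examples, both with fair choices and neither a CHARE, show what is at stake. The expression

$$(a_1b_1?+\dots+a_kb_k?)\,(c_1d_1?+\dots+c_kd_k?)$$

has more than $2k^2$ 2-grams, and a string shows at most three. Our algorithm needs $O(k\log k)$ strings, so it succeeds while almost all 2-grams are missing. In

$$(a_1?\,a_2?\cdots a_k?\,b+c)^+$$

the 2-gram $a_1b$ has probability at most $2^{-k}$. Our algorithm needs $O(\log k)$ strings.

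### 1.3 Approach

We rebuild the expression from the bottom up. Each round finds a *cherry*, which is a loop around a disjunction of finished subexpressions, or two such disjunctions next to each other. The cherry then becomes a finished subexpression itself.

The difficulty is that two names of the same disjunction may have no neighbor in common in the sample. We use two statistics to overcome this. The frequency of "$a$ directly before $b$" can be denoised by a convex program, which locates a cherry approximately. The frequency of "$a$ somewhere before $b$" has an exact formula in terms of the syntax tree. We use it to complete the search and to reject false candidates.

### 1.4 Outline and Contributions

1. We give a polynomial time algorithm, sDTD, that identifies any normal SORE from $\kappa^{O(1)}(\log n)/p$ strings of a κ-regular source, under noise of probability $p/\kappa^{O(1)}$. Here $p$ is the probability of the rarest *name*. The size and depth of the expression are unrestricted, except that nested loops contribute to κ. (Theorem 1, Sections 4–8)
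2. We show that every source requires $\Omega(1/p)$ strings, that some require $\Omega((\log n)/p)$, and that noise of probability $p$ cannot be tolerated. Both bounds of Theorem 1 must also depend at least linearly on κ. (Theorem 2, Section 9)

Section 3 defines normal SOREs, which express all SORE languages, and κ-regular sources.

## 2. RELATED WORK

**DTD inference.** The algorithms of [3, 4] build on the 2-gram learner of García and Vidal [10]. They are exact when all 2-grams are present. Otherwise their repair rules guarantee a superset of the sample.

Freydenberger and Kötzing [9] compute a *descriptive*, that is, inclusion-minimal, SORE containing the sample. This property alone does not yield our bound. If a sample of $(a_1+\dots+a_k)(b_1+\dots+b_k)$ misses only $a_1b_1$, it is contained in $((a_2+\dots+a_k)b_1?+a_1)(b_2+\dots+b_k)?$. Hence some descriptive SORE omits $a_1b_1$.

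The learner of [2] handles repeated names with hidden Markov models and is validated experimentally. We know of no earlier exact identification guarantee for SOREs at the sample size considered here.

**Stochastic models.** Our sources are stochastic regular expressions [15]. Similar models, and the problem of incomplete adjacency data, appear in process mining [11, 12]. Probabilistic automata can be learned approximately when their states are distinguishable [7], but this gives neither the exact language nor an expression.

**Clustering.** Sanders, Proutière and Yun [16] recover the clusters of a block Markov chain from $O(n\log n)$ transitions, for a fixed number of clusters of linear size. Our clusters are unbounded in number, differ arbitrarily in size and frequency, and appear only as the tree is rebuilt.

We borrow several general ideas. Following a spectral estimate by a clean-up step goes back to [1, 13]. Replacing a sparse matrix by a bounded one is the idea of dense models [14]; see [5] for a different approach to denoising sparse matrices. Rebuilding a tree cherry by cherry is familiar from phylogenetics [8].

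## 3. DEFINITIONS

We view a SORE as a tree whose leaves are $n$ distinct names. Its inner nodes are disjunctions, concatenations, options $s?$ and loops $s^+$. The children of a concatenation are its *factors*, and the child of a loop is its *body*. We write $s^*$ as $(s^+)?$. An expression is *nullable* if it accepts the empty string. A SORE is **normal** if:

- **(N1)** no factor is a concatenation, and no alternative of a disjunction is an option;
- **(N2)** the operands of options and loops are not nullable;
- **(N3)** for no loop $s^+$ does a string of $L(s)$ contain a 2-gram $uv$ such that $u$ can end, and $v$ can start, a string of $L(s)$.

Every SORE is equivalent to a normal one. Condition (N3) is Brüggemann-Klein's star normal form [6]. To obtain it, replace each $s^+$, bottom-up, by $(s^\circ)^+$, made optional if $s$ is nullable. Here $a^\circ=a$, $(s?)^\circ=(s^+)^\circ=s^\circ$ and $(s+s')^\circ=s^\circ+s'^\circ$. Further, $(ss')^\circ$ is $ss'$, $s^\circ s'$, $ss'^\circ$ or $s^\circ+s'^\circ$ according as neither, only $s'$, only $s$, or both are nullable. For the other conditions, flatten concatenations, move options out of disjunctions, and delete redundant options.

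A **source** for a normal SORE generates a string by *executing* the root.

- A name emits itself.
- A concatenation executes its factors in order.
- A disjunction executes one random alternative.
- An option executes its operand with some probability.
- A loop $\ell$ executes its body $N_\ell\ge1$ times.

Each node has its own fixed distribution, and all choices are independent. Let $R_\ell=\sup_j \mathbb E[N_\ell-j+1\mid N_\ell\ge j]$, which bounds the expected number of remaining iterations. For an integer $\kappa\ge2$, the source is **κ-regular** if:

- **(R1)** each option is taken with probability in $[1/\kappa,1-1/\kappa]$, and each loop has $\Pr[N_\ell\ge2]\ge1/\kappa$;
- **(R2)** along each path from the root, the product of the $R_\ell$ is at most κ.

If options and repetitions are decided by fair coins, then $R_\ell=2$. The source is then $2^h$-regular when loops are nested at most $h\ge1$ deep. Reversing all strings gives a κ-regular source for the mirrored expression, so all statements below have a mirror image.

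## 4. FROM SORES TO STATISTICS

### 4.1 Blocks and cherries

The learner maintains disjoint finished subexpressions, called **blocks**. Initially these are the names. The *current tree* is the target with each block collapsed to a leaf. The learner knows the blocks but not the tree. We identify a node with the set of blocks below it.

A **joint** is a concatenation or loop of the current tree. A **group** is a factor or body that contains no joint. By (N1), a group is a disjunction of one or more blocks, possibly optional. There are two kinds of **cherry**:

- a *pair cherry* consists of two adjacent factors $U,V$ that are groups;
- a *loop cherry* is a loop whose body $U$ is a group.

Every joint contains a cherry, as a lowest joint in it shows. *Contracting* a cherry turns it into a block. A concatenation left with one factor is replaced by that factor.

A **token** of a block is an execution of it that emits a nonempty string. The learner can recognize tokens: two adjacent names $uv$ of a block $a$ belong to one token iff $uv$ is a 2-gram of $L(a)$. Indeed, adjacent tokens of $a$ lie in consecutive iterations of a loop above $a$, and (N3) says that the 2-gram between them does not occur in $L(a)$. From now on we regard strings as strings of tokens. Noisy strings are cut by the same rule.

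### 4.2 Two statistics

Let $x(s)$ be the expected number of executions of node $s$ per string. The *rate* of a cherry is the value of $x$ at its joint. Let $x_0$ be the least value of $x$ at a joint, or $\infty$ if there is none. The **flow** $\mu_a$ is the expected number of tokens of block $a$, and $\mu(Z)=\sum_{a\in Z}\mu_a$.

We use three consequences of regularity.

- An execution of any node is nonempty with probability at least $1/\kappa$. This follows by induction from (N2) and (R1).
- If $s'$ lies in $s$, then $x(s')\le\kappa x(s)$.
- Given any history, the expected number of current and future executions of a node is at most κ. This follows from (R2) by induction on the number of loops above the node.

Write $a\prec b$ if the lowest common ancestor $a\wedge b$ is a concatenation in which $a$ comes first. This is a strict partial order. Define $W$ and $D$ as follows.

- $\mu_a\mu_bW(a,b)$ is the expected number of $a$-tokens directly followed by a $b$-token.
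- $\mu_a\mu_bD(a,b)$ is the expected number of pairs consisting of an $a$-token and a later $b$-token.

Put $A(a,b)=D(a,b)-D(b,a)$. A set in place of an argument denotes the μ-weighted average over that set.

Clearly $0\le W\le D$ and $\sum_b\mu_bW(a,b)\le1$. The rows and columns of all three matrices are constant on each group, because the choice of a block within a group is independent of everything else.

**LEMMA 1.** *For all blocks $a,b$,*

$$D(a,b)=\frac{[a\prec b]}{x(a\wedge b)}+\sum_{\text{loops }\ell\,\ni\, a,b}w_\ell,\qquad w_\ell=\frac{\mathbb E\binom{N_\ell}{2}}{(\mathbb EN_\ell)^2\,x(\ell)}\ge\frac1{\kappa^3x(\ell)}.\tag{1}$$

*Let $s$ be $a\wedge b$ if $a\prec b$, and otherwise the lowest loop containing $a$ and $b$. Given the history up to an $a$-token, the expected number of later $b$-tokens is at most $\kappa\min(1,\mu_b/x(s))$. It is zero if $s$ does not exist. In particular, $D(a,b)\le\kappa/x(s)\le\kappa/x_0$.*

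PROOF. Classify a pair of tokens by the lowest execution containing both. One possibility is an execution of the concatenation $a\wedge b$. By independence, these contribute $\mu_a\mu_b/x(a\wedge b)$.

Otherwise the tokens lie in different iterations of a loop $\ell$. Its body is executed $x(\ell)\mathbb EN_\ell$ times on average, so these pairs contribute $\mu_a\mu_bw_\ell$. The bound on $w_\ell$ follows from (R1) and $\mathbb EN_\ell\le\kappa$.

For the second claim, suppose first that $a\prec b$. A later $b$-token lies in the current or a later execution of $s$. Otherwise, it lies in a later execution of the body of $s$. In both cases there are at most κ such executions in expectation, and each yields at most $\mu_b/x(s)$ tokens of $b$ in expectation. The bound κ holds because $b$ is itself a node. ∎

Thus $A(a,b)=\pm1/x(a\wedge b)$ for comparable blocks, and $A(a,b)=0$ for incomparable ones. Moreover, $\min(D(a,b),D(b,a))$ is the sum over loops in (1).

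**LEMMA 2.** *Consider a cherry of rate $x$.*

*(a) If it is a pair cherry $(U,V)$, then $\mu(U),\mu(V)\in[x/\kappa,x]$ and $W(U,V)\ge1/x$. For $b\notin V$ and $c\notin U$, both $W(U,b)$ and $W(c,V)$ are at most $(1-1/\kappa)/x$.*

*(b) If it is a loop $\ell$ with body $U$, then $\mu(U)\in[x,\kappa x]$ and $W(U,U)\ge1/(\kappa^3x)$. For $c\notin U$,*

$$\min(D(c,U),D(U,c))\le D(U,U)-w_\ell,\qquad \min(W(c,U),W(U,c))\le|A(c,U)|.$$

PROOF. (a) Let $\pi_U,\pi_V\ge1/\kappa$ be the probabilities that the two groups are nonempty. Then $\mu(U)=\pi_Ux$ and $\mu(V)=\pi_Vx$, and at least $\pi_U\pi_Vx$ tokens of $U$ are directly followed by $V$ on average. This gives the first two claims.

Next, any token is the first token after at most one execution of the pair. Suppose it were the first after two. Then the second execution is empty, so $U$ and $V$ are nullable. The two executions lie in different iterations of some loop. Nothing follows the first in its iteration, and nothing precedes the second in its iteration. So $U$ can end the body of that loop and $V$ can start it, contradicting (N3).

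A $U$-token is directly followed by $b\notin V$ only if its execution of the pair has $V$ empty. The outcome of that execution is independent of the first token after it. Hence $\mu(U)\mu_bW(U,b)\le\pi_U(1-\pi_V)\mu_b$, which gives the bound on $W(U,b)$. The bound on $W(c,V)$ is its mirror image.

(b) We have $\mu(U)=x\,\mathbb EN_\ell$. The loop produces $x(\mathbb EN_\ell-1)\ge x/\kappa$ adjacent pairs on average, which bounds $W(U,U)$. The inequality for $D$ follows from (1).

By (N3), $U$ cannot both start and end the body of the lowest loop above $\ell$, if there is one. By symmetry, assume that it cannot start it. Then $U$ starts the body of no loop above $\ell$. So a $c$-token directly followed by a $U$-token lies in the same execution of $c\wedge U$, and $c\prec U$. Therefore $W(c,U)\le[c\prec U]/x(c\wedge U)\le|A(c,U)|$. ∎

## 5. ESTIMATING THE STATISTICS

Throughout Sections 5–8, the source is κ-regular and every name occurs in a string with probability at least $p$. Hence $\mu_a\ge p$ for every block. We receive $m\ge\kappa^C\log(n/\xi)/p$ independent strings from a distribution within total variation distance $p/\kappa^C$ of the source. Here $\xi\le1/2$ is the permitted failure probability and $C$ is a large absolute constant.

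Replacing κ by a fixed power, we may assume that it exceeds all constants hidden by $O(\cdot)$. Set

$$\Lambda=\kappa^{20},\quad\gamma=\kappa^{-23},\quad\eta=\gamma^4,\quad\delta=\eta^4,\quad K=\delta^{-3},\quad\varepsilon=p/K^3,\quad J=\lceil5/(\gamma\eta)\rceil .$$

Split the sample into $J+5$ equal batches. A batch is *fresh* for a computation if it is independent of that computation's other inputs. An event holds *reliably* if it fails with probability at most $(\xi/(n\kappa))^{c}$, where $c$ can be made arbitrarily large by increasing $C$.

Couple each observed string with a clean string from the source, independently for different strings. Reliably, at most an ε-fraction of each batch differs from its clean version.

We use the matrix Bernstein inequality [17], which also covers scalars and vectors. Let $X$ be a random $d_1\times d_2$ matrix with $\|X\|\le u$ and $\|\mathbb EXX^T\|,\|\mathbb EX^TX\|\le v$, in spectral norm. Then the average of $m'$ independent copies deviates from $\mathbb EX$ by at least $y$ with probability at most

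$$(d_1+d_2)\exp\!\big(-m'y^2/(2v+4uy/3)\big).$$

### 5.1 One block against one set

**LEMMA 3.** *For a fixed block $c$, a fresh batch reliably gives an estimate $\hat\mu_c\in(1\pm\delta)\mu_c$. For a fixed set $Z$ with $\mu(Z)\le x_0/\eta$, it reliably gives each of*

$$\mu(Z)W(c,Z),\quad\mu(Z)W(Z,c),\quad\mu(Z)D(c,Z),\quad\mu(Z)D(Z,c)$$

*within $\eta^2$. Given the flow estimates, the four averages themselves are thus known within $O(\eta^2/\mu(Z))$.*

PROOF. Let $n_c$ count the tokens of $c$, and $n'$ those of $Z\cup\{c\}$. Both $\mu_c$ and $\mu_c$ times each displayed quantity are expectations of observable counts $X\le n_cn'$.

By Lemma 1, the expected number of subsequences of tokens with labels $a_1,\dots,a_j$ is at most

$$\mu_{a_1}\prod_{i\ge2}\kappa\min(1,\mu_{a_i}/x_0).$$

Sum this over label sequences from $Z\cup\{c\}$ that contain $c$ and have length at most four. If $a_1=c$, the first factor is $\mu_c$. Otherwise, the sum over $a_1$ and the factor of a later $c$ together contribute at most $\kappa\mu_c/\eta$. Every other position contributes $O(\kappa/\eta)$. Hence

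$$\mathbb EX^2\le\mathbb E[n_cn'^3]=O(\mu_c(\kappa/\eta)^3).$$

Average $\min(X,K)$ over the batch. Truncation changes the mean by at most $\mathbb EX^2/K$, and noise changes the average by at most $\varepsilon K$. By Bernstein's inequality and $\mu_c\ge p$, the total error is reliably at most $\delta\mu_c$.

Finally, divide by $\hat\mu_c$. The displayed quantities are at most $\kappa/\eta$, so their errors are $O(\delta\kappa/\eta)\le\eta^2$. ∎

We reserve batch 0 for the flows and write $\hat\mu(Z)=\sum_{a\in Z}\hat\mu_a$. Lemma 1 also gives $\mathbb En_a^2\le3\kappa\mu_a$, which we use next.

### 5.2 Denoising a row

Most entries of $W$ cannot be estimated individually, because their 2-grams never appear. Nevertheless, we can recover the rows belonging to a cherry.

**LEMMA 4.** *Suppose we are given λ with $x_0/2<\lambda\le x_0$. From two fresh batches we can compute, in polynomial time, a function $f_a$ for each block $a$. Reliably, whenever $a$ lies in a group of a cherry,*

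$$\sum_b\mu_b\,\big(f_a(b)-W(a,b)\big)^2=O(\delta^2\kappa/x_0).$$

*By reversing the strings, we obtain functions $g_a$ that approximate $W(\cdot,a)$ in the same sense.*

PROOF. Put $\rho=\kappa/\lambda$, so that $W\le\rho$. Let $\Delta=\operatorname{diag}(\hat\mu)$, $M(a,b)=\mu_a\mu_bW(a,b)$ and $B=\Delta^{-1/2}M\Delta^{-1/2}$.

*Step 1: estimating $B$ in spectral norm.* Let $M'$ be any nonnegative matrix with row sums $r_a$ and with column sums at most $\beta\hat\mu_b$. Cauchy–Schwarz gives

$$\|v^T\Delta^{-1/2}M'\Delta^{-1/2}\|^2\le\beta\sum_a(r_a/\hat\mu_a)\,v_a^2.\tag{2}$$

For a string $w$, let $M_w$ count the adjacent pairs in which both tokens are among the first $K$ tokens of their respective blocks. Put $X_w=\Delta^{-1/2}M_w\Delta^{-1/2}$, and let $\hat B$ be its average over the first batch.

All row and column sums of $M_w$ are at most $K$. By (2) and its transpose, $\|X_w\|\le2K/p$, and both second moments of $X_w$ have norm $O(K/p)$. So Bernstein's inequality reliably bounds the sampling error by $\delta/3$. Noise contributes $O(\varepsilon K/p)$.

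The bias $M-\mathbb EM_w$ is a sum of two nonnegative matrices, according to which token exceeds the limit $K$. One has row sums at most $\mathbb En_a^2/K\le3\kappa\mu_a/K$ and column sums at most $\mu_b$. The other satisfies the transposed bounds. By (2), the bias contributes $O(\sqrt{\kappa/K})$. Altogether, $\|\hat B-B\|\le\delta$.

*Step 2: a model with short columns.* Since $W\le\rho$, the true columns satisfy $\|Be_b\|^2\le4\rho\hat\mu_b$. Among all matrices $B'$ with this property, minimize $\|B'-\hat B\|$ up to additive error δ. This is a convex program with a bounded, full-dimensional feasible region, and it is solvable in polynomial time. We get $\|B'-B\|\le3\delta$. Define

$$\Pi=B'^TB'\,(B'^TB'+\delta^2I)^{-1}.$$

Inspecting singular values gives $0\preceq\Pi\preceq I$, $\|\Pi v\|\le\|B'v\|/(2\delta)$ and $\|B'(I-\Pi)\|\le\delta/2$. Consequently,

$$\|\Pi e_b\|\le\sqrt{\rho\hat\mu_b}\,/\delta,\qquad\|B(I-\Pi)\|\le4\delta.\tag{3}$$

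*Step 3: Π almost preserves the rows of a cherry.* Let $y_a(b)=\mu_bW(a,b)/\sqrt{\hat\mu_b}$. Then $\|y_a\|^2\le2\rho$, and row $a$ of $B$ is $(\mu_a/\sqrt{\hat\mu_a})\,y_a$.

All blocks of a group $U$ have the same vector $y_a$. So the rows of $B(I-\Pi)$ indexed by $U$ form a matrix of rank at most one, whose norm is at least $\sqrt{\mu(U)/2}\,\|(I-\Pi)y_a\|$. If $U$ belongs to a cherry, then $\mu(U)\ge x_0/\kappa$. Hence (3) yields $\|(I-\Pi)y_a\|=O(\delta\sqrt\rho)$.

*Step 4: estimating $\Pi y_a$.* For each string of the second batch, sum the vectors $\Pi e_b/\sqrt{\hat\mu_b}$ over the successors $b$ of its first $K$ tokens of $a$. Without truncation, this sum has mean $\mu_a\Pi y_a$.

By (3), each summand has norm at most $\sqrt\rho/\delta$. So the truncation bias is at most $3\kappa\mu_a\sqrt\rho/(\delta K)$, the second moment is at most $3\kappa\mu_a\rho/\delta^2$, and noise contributes $O(\varepsilon K\sqrt\rho/\delta)$. By Bernstein's inequality, the batch average reliably has error at most $\delta\mu_a\sqrt\rho$.

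Divide this average by $\hat\mu_a$ to obtain $\hat y_a$. With Step 3, $\|\hat y_a-y_a\|=O(\delta\sqrt\rho)$. Setting $f_a(b)=\hat y_a(b)/\sqrt{\hat\mu_b}$ proves the lemma, since $\hat\mu_b\in(1\pm\delta)\mu_b$ and $\sum_b\mu_bW(a,b)^2\le\rho$. ∎

The learner does not know $x_0$, so it tries several values of λ. A **scale** is a power of two between $\hat\mu_a/(4\kappa)$ and $4\kappa n\hat\mu_a$ for some block $a$.

One of these is suitable. A joint attaining $x_0$ has flow at least $x_0/\kappa$, and each of its blocks has flow at most $\kappa x_0$. Its heaviest block therefore satisfies $\mu_a/\kappa\le x_0\le\kappa n\mu_a$.

## 6. FINDING CHERRIES

A *level set* of a function on blocks is a nonempty set on which the function is at least some threshold. There are at most $n$ of them. The **score** of $c$ against $Z$ is

$$\varphi_Z(c)=\sum_{b\in Z}\mu_bA(c,b).$$

For sets $Z$ covered by Lemma 3, we can estimate it within $2\eta^2$. Hats denote estimates.

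---

**Algorithm 1** CANDIDATES

**Input:** the blocks, their estimated flows, and $J+3$ batches
**Output:** a family $\mathcal C$ of sets of blocks

1. For every scale and block $a$, compute $f_a$ and $g_a$ from the first two batches. Let $\mathcal Z$ consist of all level sets of $f_a$, $g_a$ and $\min(f_a,g_a)$.
2. For every $Z_0$ from line 1, every block $a$, and $j=0,\dots,J-1$, use the $(j+3)$-rd batch to compute
$$Z_{j+1}=\{c\in Z_j:|\hat\varphi_{Z_j}(c)-\hat\varphi_{Z_j}(a)|\le\eta\}.$$
Add all nonempty sets obtained to $\mathcal Z$.
3. For every $Z\in\mathcal Z$, use the last batch to estimate $W(\cdot,Z)$, $W(Z,\cdot)$ and $\min(D(\cdot,Z),D(Z,\cdot))$. Return all level sets of these estimates.

---

The families have size polynomial in $n$ and κ. The sets examined with a batch depend only on earlier batches, so Lemmas 3 and 4 apply with a union bound.

**LEMMA 5.** *Reliably, $\mathcal C$ contains every group of every cherry of rate at most $\Lambda x_0$.*

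PROOF. Consider a suitable scale. Measure flows in units of $x_0$, and $W,D,A$ in units of $1/x_0$. Then $W\le D\le\kappa$ and $|A|\le1$. Let the cherry have rate $x\le\Lambda$.

*Pair cherry $(U,V)$.* Fix $a\in U$. By Lemma 2, $W(a,\cdot)$ is at least $1/x$ on $V$ and at most $1/x-\gamma$ elsewhere. By Lemma 4 and Markov's inequality, the level set $Z=\{f_a\ge1/x-\gamma/2\}$ satisfies $\mu(Z\triangle V)\le\eta$.

Since $\mu(V)\ge1/\kappa$, we get $|W(c,Z)-W(c,V)|=O(\kappa^2\eta)$ for *every* block $c$. By Lemma 2, $W(\cdot,V)$ is larger on $U$ than elsewhere by at least γ. So $U$ is exactly a level set in line 3. The argument for $V$ is the mirror image.

*Loop cherry with body $U$.* Fix $a\in U$. Let $E$ be the set of blocks where $f_a$ or $g_a$ errs by more than $\gamma/4$. Then $\mu(E)\le\eta$. Take $Z_0=\{\min(f_a,g_a)\ge\gamma/2\}$.

As $W(U,U)\ge\gamma$, the set $Z_0$ contains $U\setminus E$. Every $c\in Z_0\setminus E$ has $\min(W(c,U),W(U,c))\ge\gamma/4$. This has two consequences. First, $\mu(Z_0)\le L:=5/\gamma$, because $\sum_c\mu_cW(U,c)\le1$. Second, by Lemma 2(b),

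$$|A(c,U)|\ge\gamma/4\qquad\text{for all }c\in Z_0\setminus(U\cup E).\tag{4}$$

Now follow line 2 with this $a$. Scores are constant on $U$, so no block of $U$ is removed. As $J\ge L/\eta$, some step removes flow at most η. Let $Z$ be the set before that step, and write $\varphi=\varphi_Z$.

Retained blocks satisfy $|\varphi(c)-\varphi(a)|\le2\eta$, and $|\varphi|\le L$ everywhere. Thus $\sum_{c\in Z}\mu_c|\varphi(c)-\varphi(a)|\le4L\eta$. Since $A$ is antisymmetric, $\sum_{c\in Z}\mu_c\varphi(c)=0$. Together these give

$$\sum_{c\in Z}\mu_c|\varphi(c)|\le8L\eta.$$

Let $Z^-=\{c\in Z:c\prec U\}$. Pairs within $Z^-$ cancel in the next sum, and by transitivity no block of $Z\setminus Z^-$ precedes a block of $Z^-$. Therefore

$$\sum_{c\in Z^-}\mu_c\varphi(c)=\sum_{c\in Z^-}\sum_{b\in Z\setminus Z^-}\mu_c\mu_bA(c,b)\ \ge\ \mu(U\cap Z)\sum_{c\in Z^-}\mu_cA(c,U).$$

We have $\mu(U\cap Z)\ge1-\eta\ge1/2$. Adding the mirror image for blocks after $U$ gives $\sum_{c\in Z}\mu_c|A(c,U)|\le32L\eta$. By (4), $\mu(Z\triangle U)=O(\eta/\gamma^2)=O(\gamma^2)$.

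So $\min(D(c,Z),D(Z,c))$ is within $O(\kappa\gamma^2)$ of $\min(D(c,U),D(U,c))$ for every $c$. By Lemma 2(b), the latter is larger on $U$ than elsewhere by at least $w_\ell\ge\gamma$. Hence $U$ is a level set in line 3. ∎

## 7. RECOGNIZING CHERRIES

The family $\mathcal C$ also contains meaningless sets. We filter these by using the candidates as tests for one another.

Let $U,V\in\mathcal C$ be disjoint or equal, and put $S=U\cup V$. A **landmark** for $S$ is a set $Y\in\mathcal C$ with $\hat\mu(Y)/\hat\mu(S)\in[1/\Lambda,\Lambda]$. Define

$$\Theta(c)=\begin{cases}A(U,c)-A(V,c)&\text{if }U\cap V=\emptyset,\\ \min(D(c,U),D(U,c))&\text{if }U=V.\end{cases}$$

Using the remaining batch, we say that $S$ **passes** if, for some such $U,V$:

- **(T1)** $U$ and $V$ are landmarks;
- **(T2)** the minimum of $\hat\Theta$ on $S$ exceeds both zero and all its values outside $S$ by at least $1/(2\kappa^3\hat\mu(S))$;
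- **(T3)** for every landmark $Y$ disjoint from $S$, each of $\hat D(\cdot,Y)$ and $\hat D(Y,\cdot)$ varies by at most $1/(\Lambda\hat\mu(S))$ on $S$.

Order sets of blocks by $\hat\mu$, breaking ties by a fixed order. Let $S^*$ be the first set in this order that is the block set of a cherry.

**LEMMA 6.** *Reliably, $S^*$ is the first set that passes. If there is no cherry, no set passes.*

PROOF. By Lemma 2, a cherry of rate $x$ has flow in $[x/\kappa,\kappa x]$. A joint attaining $x_0$ contains a cherry of rate at most $\kappa x_0$. So $S^*$ and all earlier sets have flow at most $2\kappa^2x_0$.

We consider only such sets $S$, or all sets if $x_0=\infty$, and write $\sigma=\mu(S)$. Lemma 3 applies to all landmarks. It gives errors $O(\eta^2\Lambda/\sigma)$, which are negligible compared with $1/(\Lambda\sigma)$.

The set $S^*$ passes. Its rate is at most $2\kappa^3x_0$, so its groups lie in $\mathcal C$, and they are landmarks. For a pair cherry of rate $x$, formula (1) gives $\Theta=1/x$ on $S^*$ and $\Theta=0$ elsewhere. For a loop cherry, Lemma 2(b) gives a gap of $w_\ell$. In both cases the gap is at least $1/(\kappa^3\sigma)$, so (T2) holds. All blocks of a cherry have the same $D$-values against outside blocks, so (T3) holds.

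It remains to show that a passing set $S$ contains all blocks of some cherry. Since flows are positive, no set before $S^*$ can then pass. Suppose, for a contradiction, that $S$ passes and contains no cherry.

*A region of small rate.* By (T2), the true function Θ has a gap of at least $1/(4\kappa^3\sigma)$, and it is at least that large on $S$.

- If $U\cap V=\emptyset$, some $a,b\in S$ have $|A(a,b)|\ge1/(8\kappa^3\sigma)$. Let $H=a\wedge b$.
- If $U=V$, some $a,b\in S$ have $D(a,b)\ge1/(4\kappa^3\sigma)$. Let $H$ be the node $s$ of Lemma 1.

In either case $x(H)\le8\kappa^4\sigma$. Moreover, $H$ is a concatenation with blocks of $S$ in two factors, or else $U=V$ and $H$ is a loop meeting $S$. This already settles the case without cherries.

All nodes in $H$ have $x\le8\kappa^5\sigma\le\Lambda x_0$. By Lemma 5, all groups of cherries in $H$ are candidates. Their flows lie in $[\sigma/(2\kappa^3),8\kappa^6\sigma]$, so they are landmarks.

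Since Θ is constant on groups, each group is contained in $S$ or disjoint from it. Call a group of a cherry in $H$ a **witness** if it is disjoint from $S$. As $S$ contains no cherry, every joint in $H$ contains a witness.

Put $\beta=1/(8\kappa^8\sigma)$. Loops $\ell$ and concatenations $F$ in $H$ satisfy $w_\ell\ge\beta$ and $1/(\kappa x(F))\ge\beta$. On the other hand, (T3) gives:

$(*)$ For every witness $Y$, both $A(\cdot,Y)$ and $\min(D(\cdot,Y),D(Y,\cdot))$ vary by less than β on $S$.

**CLAIM 1.** *A loop in $H$ that meets $S$ contains $S$.*

Take a witness $Y$ in the loop $\ell$. By (1), $\min(D(\cdot,Y),D(Y,\cdot))$ is larger inside $\ell$ than outside by at least $w_\ell$. Now apply $(*)$.

**CLAIM 2.** *Let $G$ be a node such that $S\cap G$ is a nonempty antichain and no loop in $G$ meets $S$. Then every $c\in G$ that is incomparable with all of $S\cap G$ belongs to $S$.*

Take $a\in S\cap G$. By (1), $D(c,b)=D(a,b)$ and $D(b,c)=D(b,a)$ for every $b\in S$. Hence $\Theta(c)=\Theta(a)$, and the gap forces $c\in S$.

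*Case 1: some concatenation in $H$ has blocks of $S$ in two factors.* Let $F$ be a lowest one, and let $G$ be any factor of $F$ meeting $S$. By the choice of $F$ and by Claim 1, Claim 2 applies to $G$. We show that $G$ is a group contained in $S$.

Suppose that some concatenation in $G$ meets $S$. Let $F'$ be a lowest one and $G'$ its unique factor meeting $S$. No joint in $G'$ meets $S$, so every block of $G'$ is incomparable with $S\cap G'$. It is also incomparable with the rest of $S\cap G$, which lies outside $F'$ and is incomparable with $S\cap G'$. By Claim 2, $G'\subseteq S$.

A witness $Y$ in $F'$ therefore lies in another factor of $F'$. Thus $|A(a,Y)|=1/x(F')$ for $a\in G'$. There are two possibilities.

- A disjunction lies between $F$ and $F'$. Each of its other alternatives meets $S$, since otherwise Claim 2 would put its blocks into $S$. A block $a'\in S$ in such an alternative has $A(a',Y)=0$, contradicting $(*)$.
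- No disjunction lies between them. No loop does either, so $G$ is an option by (N1), and $x(F')\le(1-1/\kappa)x(F)$. A block $b\in S$ in another factor of $F$ has $|A(b,Y)|=1/x(F)$. This differs from $1/x(F')$ by at least $1/(\kappa x(F))$, again contradicting $(*)$.

So no joint in $G$ meets $S$. Claim 2 now gives $G\subseteq S$, and hence $G$ is a group.

Take two factors $G_i,G_j$ of $F$ that meet $S$, with $i<j$ and no such factor between them. They are not adjacent, since $S$ contains no cherry. The factor $G_{i+1}$ either contains a joint or forms a cherry with $G_i$. In both cases it contains a witness $Y$. Then $A(G_i,Y)=1/x(F)=-A(G_j,Y)$, contradicting $(*)$.

*Case 2: there is no such concatenation.* Then $U=V$ and $H$ is a loop meeting $S$. Let $\ell$ be a lowest loop in $H$ that meets $S$. By Claim 1, $S\subseteq\ell$, and $S$ is an antichain.

By (1), Θ equals $\sum_{\ell'\supseteq\ell}w_{\ell'}$ on $S$, where the sum ranges over $\ell$ and the loops above it. On a witness in $\ell$, it is at least as large. This contradicts the gap. ∎

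## 8. INFERRING SORES: SDTD

Once $S^*$ is known, its scores reveal its operators. For a loop cherry, $\varphi_{S^*}=0$ on $S^*$. For a pair cherry $(U,V)$, it equals $\pi_V\ge1/\kappa$ on $U$ and $-\pi_U\le-1/\kappa$ on $V$.

For a set $U$ of blocks and a number π, let $e(U,\pi)$ be the disjunction of these blocks. Make it optional if no block is nullable and $\pi<1-1/(2\kappa)$. By (N2) and (R1), this is the correct expression for a group whenever π is within $1/(4\kappa)$ of its probability of being nonempty.

---

**Algorithm 2** sDTD

**Input:** a sample, κ and $p$
**Output:** a SORE

1. Keep the names occurring in at least a $p/2$ fraction of the strings of batch 0. Replace strings containing other names by the empty string. Make each kept name a block.
2. Repeat at most $3n$ times, where $n$ is the number of kept names:
   1. Estimate the flows from batch 0, run CANDIDATES, and apply the tests. If no set passes, go to line 3.
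   2. Let $S$ be the first passing set. Estimate $\varphi_S$ from the test batch.
   3. If $|\hat\varphi_S|<1/(2\kappa)$ on $S$, replace $S$ by the block $e(S,1)^+$.
   4. Otherwise split $S$ into $U$ and $V$, the blocks of positive and of negative score. Pick $u\in U$ and $v\in V$. Replace $S$ by the block $e(U,-\hat\varphi_S(v))\cdot e(V,\hat\varphi_S(u))$.
3. Return $e(S,\hat\pi)$, where $S$ is the set of all blocks and $\hat\pi$ is the fraction of nonempty strings.

---

If an operation is undefined, the algorithm stops and returns an arbitrary SORE. This happens only on the failure event below.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $r$ be a normal SORE with $n$ names. Let $\mathcal P$ be a κ-regular source for $r$ in which each name occurs with probability at least $p$. Let $\mathcal Q$ be any distribution on strings within total variation distance $p/\kappa^C$ of $\mathcal P$, and let $0<\xi\le1/2$. Given κ, $p$ and*

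$$m\ \ge\ \kappa^C\,\frac{\log(n/\xi)}{p}$$

*independent strings from $\mathcal Q$, sDTD returns a SORE equivalent to $r$ with probability at least $1-\xi$. Its running time is polynomial in κ and the size of its input.*

PROOF. Reliably, line 1 keeps exactly the names of $r$. Each true name is frequent enough by a Chernoff bound, and foreign names occur only in an ε-fraction of the batch. On this event, line 1 alters only noisy strings.

Every block that can arise by contraction is a name, a loop of $r$, or a range of consecutive factors of $r$. There are $O(n^2)$ of these. So batch 0 reliably gives accurate flows for all of them at once.

Condition on batch 0. Define the *ideal run* as the sequence of trees obtained by always contracting $S^*$. It has fewer than $3n$ contractions, because $r$ has at most $2n-1$ loops and each pair contraction reduces the number of blocks.

The ideal run depends only on $r$ and batch 0. Hence the other batches are fresh for each of its trees, although they are reused in every round. Apply Lemmas 3–6 to each ideal tree. Only polynomially many estimates in $n$ and κ are involved. For large $C$, a union bound shows that all conclusions hold together with probability at least $1-\xi$.

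On this event, the actual run equals the ideal run by induction. Lemma 6 shows that it selects $S^*$, and the scores give the correct expression for $S^*$. When no cherry remains, no set passes and the current tree has no joint. Line 3 then returns an expression for $L(r)$, since $\hat\pi$ is reliably accurate within $1/(4\kappa)$.

Each round handles polynomially many sets and convex programs. All comparisons needed in the analysis have slack, so polynomially many bits of precision suffice. ∎

The theorem extends directly to a DTD in which each occurrence of an element draws its children independently from that element's source. For each element name, imagine its child strings drawn in advance and used in document order. Those of its first $m$ occurrences are independent, so Theorem 1 applies to each content model, with a union bound over the element names.

## 9. LOWER BOUNDS

Element names are arbitrary strings. We therefore assume in parts (a) and (b) that a learner outputs only names it has seen. No bound is placed on its running time.

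**THEOREM 2.**

*(a) Consider any source whose rarest name has probability $p<1$. Every learner fails with probability at least $1/2$ on $1/(2p)$ strings or fewer. Under some noise of total variation $p$, it fails for every sample size.*

*(b) For $p\le1/n$, there is a 2-regular source with $n$ names, each of probability at least $p$, on which every learner given at most $(\ln n)/(4p)$ strings fails with probability $1-O(n^{-1/2})$.*

*(c) For $p\le1/(2\kappa)$, there are two κ-regular sources for inequivalent normal SOREs, with all names of probability at least $p$, at total variation distance $p/\kappa$. Hence $\Omega(\kappa/p)$ strings are necessary, and noise $p/\kappa$ cannot be tolerated.*

PROOF. (a) The rarest name appears in the sample with probability at most $mp$. Conditioning the source on its absence changes the distribution by $p$.

(b) Take $a_1+\dots+a_n$, and give each of the first $n-1$ names probability $p$. Each is missed with probability at least $e^{-2pm}\ge n^{-1/2}$. These events are pairwise negatively correlated, so Chebyshev's inequality gives the claim.

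(c) Take $(a'+a)\,b?\,c$ and $(a'\,b?+a)\,c$. In both, choose $a$ with probability $p$ and take the option with probability $1/\kappa$. The sources differ only by moving probability $p/\kappa$ between $abc$ and $ac$. Samples of size $m$ are therefore at distance at most $mp/\kappa$. ∎

## 10. DISCUSSION

For κ-regular sources with fixed κ, the data needed to infer a SORE is governed by the rarest name, and the same holds for the tolerable noise. In this model, sparse data gives no reason to restrict the target to CHAREs: the full class can be inferred within a logarithmic factor of the data needed to see its alphabet.

The result has limits. It relies on independent choices, up to the stated noise. The exponent $C$ from our proof is large, and we have not implemented sDTD. For fair coins, the bound grows exponentially with the nesting depth of loops. Theorem 2(c) shows that the bias of options must enter the bound, but we do not know whether loop nesting must.
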